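# Blessings of Redundant Objectives in Multi-Objective Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ann and Oh (2026) showed that greedy play with random scalarization weights explores by itself, and has $\tilde O(\sqrt T)$ regret, when every objective has a good arm. We ask what remains of this benefit when no arm is assumed to be good. We compare each pull with the best arm for that round's weights, which controls both effective Pareto regret and effective Pareto fairness. For uniform weights and $M$ objectives in general position in $\mathbb R^d$, the minimax regret is $T^{1/2}$ if $M<d$, $T^{2/5}$ if $M=d$, and $T^{1/3}$ if $M>d$, up to logarithmic factors. The arm set may have any size and only needs to contain a well-conditioned basis. We also find the worst-case rate of the best-tuned greedy algorithm: it needs exactly one more objective to reach each of these exponents. The results extend to all symmetric Dirichlet weights and all degrees of linear dependence among the objectives.

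## 1 Introduction

A multi-objective learner that treats the Pareto front fairly must serve many trade-offs between its objectives. This is more work than finding one best arm, but it also makes the learner pull a variety of arms. Ann and Oh (2026) turned this observation into a theorem. Their algorithm, MOGRO-RW, explores briefly and then acts greedily for randomly drawn weights. It has $\tilde O(\sqrt T)$ effective Pareto regret and is asymptotically fair.

Their analysis has two structural hypotheses. The objective parameters must span the feature space, and each objective must have a *good arm*, meaning an arm of nearly unit length that is nearly parallel to it. Good arms pass the spanning property from the objectives to the pulled arms. Without them, the greedy algorithm may pull a single arm forever, and the argument gives nothing. This suggests a question about which hypothesis supplies the benefit:

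> *If no arm is assumed to be good, how much is each additional objective worth?*

The objectives alone turn out to give a polynomial improvement over $\sqrt T$. Its size depends on their *redundancy*, the number of objectives that must be deleted before the rest fail to span. Table 1 shows the answer for uniform weights.

| Objectives in general position | $M<d$ | $M=d$ | $M=d+1$ | $M\ge d+2$ |
|---|---|---|---|---|
| Best possible algorithm | $T^{1/2}$ | $T^{2/5}$ | $T^{1/3}$ | $T^{1/3}$ |
| MOGRO-RW with its best threshold | $T^{2/3}$ | $T^{1/2}$ | $T^{2/5}$ | $T^{1/3}$ |

*Table 1. Worst-case scalarized regret (Definition 1) without good arms. Every entry is tight up to logarithmic factors. The dimension and conditioning constants are fixed, and the number of arms is unrestricted.*

The second row is the first row shifted by one column. In this sense, optimism is worth exactly one objective.

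### 1.1 Contributions

Let $k$ be the redundancy, let the weights be Dirichlet$(\alpha,\dots,\alpha)$, and put $\kappa=k\alpha$.

- We bound the sensitivity of the greedy choice to estimation error by the information that the greedy choice collects (Lemma 1). The inequality holds for every arm set, even when the greedy arms do not span.
- We show that the minimax regret is $\tilde\Theta(T^{2/(4+\min\{\kappa,2\})})$ (Theorems 2 and 3). One algorithm attains this rate without knowing $k$ or $\alpha$. The lower bound holds even if pulls may be reassigned to weights in hindsight.
- We show that the best-tuned MOGRO-RW has worst-case regret $\tilde\Theta(T^{2/(3+\min\{\kappa,3\})})$ (Theorems 1 and 4). It is therefore minimax optimal exactly when $\kappa\ge3$. With the logarithmic threshold that suffices for good arms, its worst-case regret is nearly linear.

### 1.2 Related work

**Multi-objective bandit.** Pareto regret is due to Drugan and Nowé (2013). Lu et al. (2019) studied it in generalized linear models, and Park et al. (2025) introduced its effective version. Our scalarized regret is the linear case of the cumulative regret of Paria et al. (2019). It is also the quantity that Ann and Oh (2026) bound in their regret proof. For linear models these works give $\tilde O(\sqrt T)$ bounds, and we know of no earlier bound on scalarized regret with a smaller exponent uniformly over arm sets. Xu (2026) obtains instance-dependent rates for a different goal, equal sampling of well-separated Pareto optimal arms.

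**Free exploration.** Greedy algorithms succeed when the features are random and diverse (Kannan et al., 2018; Bastani et al., 2021). Raghavan et al. (2018) prove an $\tilde O(T^{1/3})$ upper bound when the features receive Gaussian perturbations. Optimistic algorithms have very small regret when the optimal features span (Hao et al., 2020; Papini et al., 2021), and they beat $\sqrt T$ under a margin condition (Papini et al., 2021). None of these hypotheses holds uniformly in our setting. The features are fixed, one arm may be optimal for every weight, and arbitrarily many arms may be almost tied for every weight.

**Techniques.** Smoothing a support function and integrating by parts is standard for perturbed-leader algorithms (Abernethy et al., 2014). Abeille et al. (2025) relate regret to exploration for randomized algorithms on smooth, strongly convex arm sets. The vector field in our Lemma B.1 follows the weighted integration by parts of finite-dimensional Malliavin calculus (Bally and Clément, 2011). Our algorithm uses the gap estimate of Kirschner et al. (2020). Our hard instances build on the example of Lattimore and Szepesvári (2017), with two close arms and a costly informative one. Theorem 4 uses an unlucky warm start, as do the lower bounds of Kannan et al. (2018).

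## 2 Problem settings

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_V=\sqrt{x^\top Vx}$. The coordinate vectors are $e_1,\dots,e_d$, and $\mathbb S^{M-1}$ is the probability simplex in $\mathbb R^M$. Throughout, $d,M,T\ge2$.

Positive constants $c,C$ may change from line to line. They depend only on the parameters $d,M,\sigma,\nu,k,\lambda,\alpha,\rho$ introduced below, and never on $T$ or the number of arms. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$.

### 2.2 Multi-objective linear bandits

The learner knows a finite arm set $\mathcal X\subset\mathbb R^d$. The objective parameters are the unknown columns of $\Theta=(\theta_1,\dots,\theta_M)\in\mathbb R^{d\times M}$.

In round $t$, a weight $w(t)\in\mathbb S^{M-1}$ is drawn from a distribution $\mathcal W$, independently of the history $\mathcal H_{t-1}$. The learner sees $w(t)$, pulls $x(t)\in\mathcal X$, and observes
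$$y_m(t)=x(t)^\top\theta_m+\eta_m(t),\qquad m\in[M].$$
Each $\eta_m(t)$ is centered and $\sigma^2$-sub-Gaussian given $\mathcal H_{t-1}$, $w(t)$ and $x(t)$. Let $V_t=\sum_{s\le t}x(s)x(s)^\top$. When $V_{t-1}$ is invertible, $\hat\Theta_t$ denotes the matrix of least squares estimates $\hat\theta_m(t)=V_{t-1}^{-1}\sum_{s<t}x(s)y_m(s)$.

#### 2.2.1 Scalarized regret

The gap of an arm $x$ at a weight $w$ is
$$\Delta(x,w)=\max_{x'\in\mathcal X}(x'-x)^\top\Theta w .$$

**Definition 1 (Scalarized and matched regret).** With $\pi$ ranging over the permutations of $[T]$, let
$$\mathbf{SR}(T)=\mathbb E\sum_{t=1}^T\Delta(x(t),w(t)),\qquad \mathbf{MR}(T)=\mathbb E\min_\pi\sum_{t=1}^T\Delta\big(x(t),w(\pi(t))\big).$$

The matched regret asks only that the pulled arms represent the drawn weights in the right proportions, in any order. We prove upper bounds for $\mathbf{SR}$ and lower bounds for $\mathbf{MR}$, so our rates hold for both.

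#### 2.2.2 Effective Pareto regret and fairness

The *effective Pareto gap* $\Delta(x)$ is the infimum of the $\epsilon\ge0$ for which $\Theta^\top x+\epsilon\mathbf 1$ is not Pareto dominated by a convex combination of the arms' mean reward vectors. Ann and Oh (2026) use the two criteria
$$\mathbf{EPR}(T)=\mathbb E\sum_{t=1}^T\Delta(x(t)),\qquad \mathrm{EPFI}_{\epsilon,T}=\inf_{w\in\mathbb S^{M-1}}\frac1T\,\mathbb E\,\#\{t:\Delta(x(t),w)<\epsilon\}.$$
Under goodness, they show that the fairness index of MOGRO-RW is asymptotically at least $\psi_{\epsilon/3}$, where $\psi_\epsilon=\inf_{w'}\mathbb P_{w\sim\mathcal W}(\|\Theta w-\Theta w'\|<\epsilon)$.

**Proposition 1.** *For every algorithm and every $\epsilon>0$,*
$$\mathbf{EPR}(T)\le\mathbf{MR}(T)\le\mathbf{SR}(T),\qquad \mathrm{EPFI}_{\epsilon,T}\ge\psi_{\epsilon/3}-\frac{3\,\mathbf{MR}(T)}{\epsilon T}.$$

Appendix A contains the proof. Thus our upper bounds also bound the effective Pareto regret, and they give the same limiting fairness guarantee whenever they are sublinear. Our lower bounds concern serving the whole weight distribution. They are not lower bounds on $\mathbf{EPR}$ alone.

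## 3 Proposed algorithm

### 3.1 Multi-Objective – Optimistic with Randomized Objective (MOORO) algorithm

We first recall MOGRO-RW. It takes a basis $S\subset\mathcal X$ and a threshold $B$. While $\lambda_{\min}(V_{t-1})<B$, it cycles through $S$. Afterwards it pulls $x^+(\hat\Theta_tw(t))$, where
$$x^+(z)=\arg\max_{x\in\mathcal X}x^\top z$$
and ties are broken by a fixed order.

MOORO makes two changes: it adds a confidence bonus, and it lets the threshold grow with an observable bound on the regret so far. Put
$$\beta=1+\sigma\sqrt{2d\log(1+T)+4\log(MT)},\qquad b_t(x)=\beta\|x\|_{V_{t-1}^{-1}}.$$

> **Algorithm 1 (MOORO).** Input: horizon $T$, noise level $\sigma$, basis $S$. Set $B_1=1$. For $t=1,\dots,T$:
>
> 1. Draw $w(t)\sim\mathcal W$.
> 2. If $\lambda_{\min}(V_{t-1})<B_t$ (a *forced round*), pull the next arm of $S$ in cyclic order and set $\bar\Delta_t=0$.
> 3. Otherwise (an *optimistic round*), put $z_t=\hat\Theta_tw(t)$, pull
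> $$x(t)\in\arg\max_{x\in\mathcal X}\{x^\top z_t+b_t(x)\},$$
> and set $\bar\Delta_t=\max_{x\in\mathcal X}\{(x-x(t))^\top z_t+b_t(x-x(t))\}$.
> 4. Observe the rewards and set $B_{t+1}=B_t+\bar\Delta_t$.

A round needs two passes over the arms and no Pareto front computation.

### 3.2 Implicit exploration induced by redundant objectives

This subsection is informal. Consider two competing arms that differ by $\delta e_d$, where the coordinate $e_d$ is otherwise poorly measured. An error $\epsilon$ in that coordinate misdirects a fraction $\epsilon$ of the weights, at a cost of about $\delta\epsilon$ each.

If the tie between the arms lies well inside the cone generated by the objectives, then both arms are pulled often. The squared error falls to about $1/(B+T\delta^2)$, and the total regret is about
$$B+\frac{T\delta}{B+T\delta^2}\le B+\sqrt{T/B}.$$
Choosing $B=T^{1/3}$ gives $T^{1/3}$. The algorithm need not learn every direction, because it automatically measures the directions that affect its choice.

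If the tie lies near the boundary of the cone, one arm is pulled rarely, and a greedy learner may never pull it. Redundancy limits the harm. The vector $\Theta w$ can be within distance $r$ of the boundary only if at least $k$ weights are $O(r)$, which has probability $O(r^{k\alpha})$.

## 4 Analysis

**Assumption 1 (Boundedness and basis).** All arms and objective parameters have norm at most $1$. The instance includes a set $S\subset\mathcal X$ of $d$ arms with $\sum_{x\in S}xx^\top\succeq\nu I_d$, where $\nu>0$.

The constant $\nu$ also enters the bound of Ann and Oh, through the length of the initial phase. The arms of $S$ may be poor for every objective.

**Definition 2 (Redundancy).** Let $1\le k\le M-d+1$ and $\lambda>0$. A matrix with columns $A_1,\dots,A_M\in\mathbb R^d$ is *$(k,\lambda)$-redundant* if
$$\sum_{m\in\mathcal I}A_mA_m^\top\succeq\lambda I_d\quad\text{for every }\mathcal I\subset[M]\text{ with }|\mathcal I|=M-k+1.$$
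For $k=0$ the condition is vacuous.

**Assumption 2 (Redundant objectives).** $\Theta$ is $(k,\lambda)$-redundant, where $0\le k\le\max\{M-d+1,0\}$.

The case $k=1$ is the spanning assumption of Ann and Oh. Objectives in general position satisfy the assumption with $k=\max\{M-d+1,0\}$.

**Assumption 3 (Weights).** For some $\alpha>0$ and $\rho\ge1$, the distribution $\mathcal W$ has a density in $[1/\rho,\rho]$ with respect to Dirichlet$(\alpha,\dots,\alpha)$.

Every continuous positive density on the closed simplex satisfies this with $\alpha=1$. We write
$$\kappa=k\alpha,\qquad a=\tfrac12\min\{\kappa,2\}.$$

### 4.1 Scalarized regret bounds of MOGRO-RW and MOORO

Let $h(z)=\max_{x\in\mathcal X}x^\top z$. The loss from acting greedily for $z$ when the truth is $z+v$ is
$$D_z(v)=h(z+v)-x^+(z)^\top(z+v).$$
For a matrix $V\succ0$, define the width, the confidence ellipsoid and the *sensitivity* by
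$$b(x)=\beta\|x\|_{V^{-1}},\qquad \mathcal E=\{v:\|v\|_V\le\beta\},\qquad \mathrm{sens}(z)=\max_{v\in3\mathcal E}D_z(v).$$

**Lemma 1 (Sensitivity implies exploration).** *Suppose that Assumption 3 holds, $k\ge1$, and $\hat\Theta$ is a fixed $(k,\lambda/4)$-redundant matrix. Let $V\succeq BI_d$ and $r:=3\beta\sqrt{d/B}\le1$. Then, for $z=\hat\Theta w$ with $w\sim\mathcal W$ and every $\tau>0$,*
$$\mathbb E\Big[\min\{\mathrm{sens}(z),\tau\}\,\mathbf 1\{b(x^+(z))\le\tau\}\Big]\le Cr^a\sqrt{\log(e/r)\;\mathbb E\,b(x^+(z))^2}+C\tau r^\kappa .$$

The proof is in Appendix B. The usual analysis bounds regret by the width of the pulled arm, and these widths sum to $\tilde O(\sqrt T)$. Lemma 1 gains the factor $r^a$. Its last term accounts for weights near the boundary of the cone.

**Theorem 1 (Regret of MOGRO-RW without good arms).** *Under Assumptions 1–3, MOGRO-RW with threshold $B\in[1,T]$ satisfies*
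$$\mathbf{SR}(T)=\tilde O\Big(B+\sqrt{T/B}+TB^{-(\kappa+1)/2}\Big).$$
*The choice $B=T^{2/(3+\min\{\kappa,3\})}$ gives $\mathbf{SR}(T)=\tilde O\big(T^{2/(3+\min\{\kappa,3\})}\big)$.*

The proof is in Appendix C.2.

**Discussion of Theorem 1.** Take any spanning objectives. With uniform weights and $B=\sqrt T$, Proposition 1 recovers the $\tilde O(\sqrt T)$ rate and the limiting fairness guarantee of Ann and Oh without goodness. With Dirichlet$(3,\dots,3)$ weights and $B=T^{1/3}$, the rate improves to $\tilde O(T^{1/3})$. This improvement comes from implicit exploration: if the estimates are frozen after the initial phase, no threshold beats $\sqrt T$ (Remark D.1).

**Theorem 2 (Regret of MOORO).** *Under Assumptions 1–3, MOORO satisfies*
$$\mathbf{SR}(T)=\tilde O\big(T^{2/(4+\min\{\kappa,2\})}\big).$$

The proof is in Appendix C.3.

**Discussion of Theorem 2.** The exponent is below $1/2$ whenever the objectives span, and the algorithm uses none of $k,\lambda,\alpha,\rho$. Our bounds hold for fixed $\lambda$ and $\nu$. The $\Omega(\sqrt{dT})$ lower bound in the appendix of Ann and Oh does not keep these constants fixed as $T$ grows.

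### 4.2 Lower bounds

Fix $d,M,k,\sigma$ and a distribution $\mathcal W$ satisfying Assumption 3. Let $\mathcal P_k$ be the class of instances that satisfy Assumptions 1 and 2 and have independent $\mathcal N(0,\sigma^2)$ noise. Here $\nu\le1/64$ and $\lambda\le\lambda_0$ are fixed, and $\lambda_0=\lambda_0(d,M,k)>0$ is given in Appendix D.1. All our hard instances have $d+3$ arms.

**Theorem 3 (Lower bound for all algorithms).** *Consider any algorithm, possibly one that knows all the weights in advance. Put $n=1+\sup_{\mathcal P_k}\mathbf{EPR}(T)$ and $R=1+\sup_{\mathcal P_k}\mathbf{MR}(T)$. Then*
$$R\ge c\max\big\{\sqrt{T/n},\;Tn^{-1-\kappa/2}\big\}.$$
*In particular, $R\ge c\,T^{2/(4+\min\{\kappa,2\})}$.*

**Theorem 4 (Lower bound for MOGRO-RW).** *For every threshold $B\in[1,T]$, MOGRO-RW satisfies*
$$\sup_{\mathcal P_k}\mathbf{MR}(T)\ge c\big(B+TB^{-(\kappa+1)/2}\big).$$
*Consequently, $\sup_{\mathcal P_k}\mathbf{MR}(T)\ge c\,T^{2/(3+\min\{\kappa,3\})}$ for every such $B$.*

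The proofs are in Appendices D.2 and D.3.

**Discussion of Theorems 3 and 4.** These bounds match Theorems 2 and 1 respectively. Setting $\alpha=1$ and $k=\max\{M-d+1,0\}$ gives Table 1.

Theorem 3 also shows a conflict between staying on the front and representing it. An algorithm with polylogarithmic worst-case effective Pareto regret must have nearly linear worst-case matched regret.

Theorem 4 clarifies the role of good arms. They are not needed for the $\sqrt T$ rate, but they cannot be dropped while keeping a logarithmic initial phase. Without them, $B=O(\log T)$ leads to matched regret $T/\mathrm{polylog}(T)$ in the worst case.

## 5 Conclusion

Multiple objectives speed up learning even without good arms. The exponent of the regret depends on one number, the redundancy of the objectives times the Dirichlet parameter of the weights. The best possible rate reaches $T^{1/3}$ when this number is $2$, and greedy play reaches it when the number is $3$. These results settle the exponents of $T$. We have not optimized the logarithmic factors or the dependence on $d$, $M$ and the conditioning constants.

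## Appendix A. Proof of Proposition 1

Suppose that $\epsilon>\Delta(x,w)$. Then $\Theta^\top x+\epsilon\mathbf 1$ has a strictly larger inner product with $w$ than every convex combination of mean reward vectors, so none of them dominates it. Hence $\Delta(x)\le\Delta(x,w)$ for all $w$, and $\mathbf{EPR}\le\mathbf{MR}$. The identity permutation gives $\mathbf{MR}\le\mathbf{SR}$.

Now fix $w$ and let $\pi$ be a minimizing permutation. In expectation, at least $T\psi_{\epsilon/3}$ rounds satisfy $\|\Theta w(\pi(t))-\Theta w\|<\epsilon/3$. In expectation, at most $3\mathbf{MR}(T)/\epsilon$ rounds satisfy $\Delta(x(t),w(\pi(t)))\ge\epsilon/3$. Since the arms have norm at most $1$, the gap is $2$-Lipschitz in $\Theta w$. So every round in the first group but not the second has $\Delta(x(t),w)<\epsilon$. ∎

## Appendix B. Sensitivity and exploration

### B.1 Technical lemma for Lemma 1

**Lemma B.1 (Shift inequality).** *Let $k\ge1$ and let $A$ be $(k,\lambda/4)$-redundant. Let $G$ have $M$ independent Gamma$(\alpha,1)$ coordinates, and put $Z=AG$. If $0<r\le1$ and $\|v\|\le r$, then every bounded Borel function $f$ satisfies*
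$$|\mathbb Ef(Z+v)-\mathbb Ef(Z)|\le Cr^a\sqrt{\log(e/r)\;\mathbb Ef(Z)^2}+Cr^\kappa\|f\|_\infty .$$

*Proof.* We realize the shift of $Z$ by a flow that moves mainly the large coordinates of $G$.

**Step 1: the vector field.** Let $p(g)\propto\prod_mg_m^{\alpha-1}e^{-g_m}$ be the density of $G$ on $(0,\infty)^M$. Put
$$\varphi_m=\frac{g_m}{1+g_m},\qquad \varphi_m'=\frac1{(1+g_m)^2},\qquad u=\frac{2r}{\sqrt\lambda}.$$
Let $\xi(g)$ be the $k$-th smallest of $\varphi_1,\dots,\varphi_M$. At least $M-k+1$ of these numbers are at least $\xi$, so
$$\Sigma(g):=\sum_m\varphi_m^2A_mA_m^\top\succeq\tfrac\lambda4\,\xi^2I_d .$$
Define $q_m=\varphi_mA_m^\top\Sigma^{-1}v$ and $F_m=\varphi_mq_m$. The field $F$ is smooth, and
$$AF=v,\qquad\|q\|^2=v^\top\Sigma^{-1}v\le u^2/\xi^2 .$$
Differentiation gives
$$\partial_mF_m=2\varphi_m'q_m\big(1-\varphi_m^2A_m^\top\Sigma^{-1}A_m\big),\qquad F_m\,\partial_m\log p=q_m\,\frac{\alpha-1-g_m}{1+g_m}.$$
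Since $\Sigma\succeq\varphi_m^2A_mA_m^\top$, the term $\varphi_m^2A_m^\top\Sigma^{-1}A_m$ lies in $[0,1]$. With $C_0=(\alpha+3)\sqrt M$, we obtain
$$|\operatorname{div}F+F\cdot\nabla\log p|\le C_0u/\xi.\tag{B.1}$$

**Step 2: the flow.** Along a solution of $\dot g=F(g)$, both $\log\varphi_m$ and $\log g_m$ change at rate at most $|q_m|\le u/\xi$. As $\log\xi$ is an order statistic of the $\log\varphi_m$, we have $|\dot\xi|\le u$ almost everywhere.

Let $\Omega=\{\xi>2u\}$. A solution starting at $g\in\Omega$ keeps $\xi\ge\xi(g)/2>u$ for times in $[-1,1]$. It therefore stays in a compact subset of the open orthant and exists on that whole interval. The time-one map $\Phi$ is a diffeomorphism from $\Omega$ onto its image, and $A\Phi(g)=Ag+v$. Running the flow backwards shows that $\Phi(\Omega)\supset\{\xi>3u\}$.

On $\Omega$, put $J(g)=p(\Phi(g))\det D\Phi(g)/p(g)$. By Liouville's formula, $\log J$ is the integral of $\operatorname{div}F+F\cdot\nabla\log p$ along the trajectory. So (B.1) gives $|\log J|\le2C_0u/\xi\le C_0$, and hence
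$$(1-J)^2/J\le Cu^2/\xi^2\quad\text{on }\Omega.\tag{B.2}$$

**Step 3: change of variables.** We have
$$\mathbb E\big[f(Z)\mathbf 1_{\Phi(\Omega)}(G)\big]=\mathbb E\big[f(Z+v)J(G)\mathbf 1_\Omega(G)\big],$$
and the same identity holds for $f^2$. The identity for $f$ gives the first line below. Cauchy–Schwarz, the identity for $f^2$ and (B.2) give the second:
$$\begin{aligned}|\mathbb Ef(Z+v)-\mathbb Ef(Z)|&\le\big|\mathbb E[f(Z+v)(1-J)\mathbf 1_\Omega]\big|+2\|f\|_\infty\mathbb P(\xi\le3u)\\&\le C\sqrt{\mathbb Ef(Z)^2}\,\sqrt{u^2\,\mathbb E[\xi^{-2}\mathbf 1_\Omega]}+2\|f\|_\infty\mathbb P(\xi\le3u).\end{aligned}$$

**Step 4: small weights.** If $\xi\le y\le1/2$, then some $k$ coordinates of $G$ are at most $2y$. Since $\mathbb P(G_m\le2y)\le Cy^\alpha$, a union bound gives $\mathbb P(\xi\le y)\le Cy^\kappa$. After enlarging $C$, this holds for all $y>0$. In particular, $\mathbb P(\xi\le3u)\le Cr^\kappa$.

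If $2u\ge1$, then $\Omega$ is empty. Otherwise, since $2a=\min\{\kappa,2\}$,
$$u^2\,\mathbb E[\xi^{-2}\mathbf 1_\Omega]\le u^2\int_{2u}^\infty\frac{2\,\mathbb P(\xi\le y)}{y^3}\,dy\le Cu^2\Big(1+\int_{2u}^1y^{2a-3}dy\Big)\le Cr^{2a}\log(e/r).$$
Substituting these estimates into Step 3 proves the lemma. ∎

### B.2 Proof of Lemma 1

The function $D_z$ is convex and nonnegative, with $D_z(0)=0$. Since $x^+(z)$ is optimal for $z$,
$$0\le D_z(v)=\big(x^+(z+v)-x^+(z)\big)^\top(z+v)\le\big(x^+(z+v)-x^+(z)\big)^\top v.\tag{B.3}$$

Both expectations in the lemma have nonnegative integrands. By Assumption 3, it therefore suffices to treat Dirichlet weights. Write $w=G/\Gamma$, where $G$ is as in Lemma B.1 and $\Gamma=\sum_mG_m$ is independent of $w$. Then $Z=\hat\Theta G=\Gamma z$, and $x^+(Z)=x^+(z)$.

Let $\mathcal V=\{\pm3\sqrt d\,\beta V^{-1/2}e_j:j\in[d]\}$. Its convex hull contains $3\mathcal E$, so $\mathrm{sens}(z)\le\max_{v\in\mathcal V}D_z(v)$. Every $v\in\mathcal V$ satisfies
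$$\|v\|\le r,\qquad|x^\top v|\le3\sqrt d\,b(x)\quad\text{for all }x.$$
On the event $\{\Gamma\le1\}$, homogeneity and convexity give $D_z(v)=D_Z(\Gamma v)/\Gamma\le D_Z(v)$. This event is independent of $w$ and has constant probability. So the left side of the lemma is at most
$$C\sum_{v\in\mathcal V}\mathbb E\big[\min\{D_Z(v),\tau\}\,\mathbf 1\{b(x^+(Z))\le\tau\}\big].$$

Fix $v\in\mathcal V$. Put $f_0(y)=x^+(y)^\top v$, and let $f$ be $f_0$ clipped to $[-L,L]$, where $L=(3\sqrt d+1)\tau$. By (B.3), $f_0(Z+v)-f_0(Z)\ge D_Z(v)\ge0$. Clipping is monotone, so $f(Z+v)\ge f(Z)$ always. If $b(x^+(Z))\le\tau$, then $|f_0(Z)|\le L-\tau$, and clipping preserves an increase of up to $\tau$. Hence
$$\min\{D_Z(v),\tau\}\,\mathbf 1\{b(x^+(Z))\le\tau\}\le f(Z+v)-f(Z).$$
Apply Lemma B.1, using $|f(Z)|\le3\sqrt d\,b(x^+(z))$ and $\|f\|_\infty\le L$. Summing over the $2d$ vectors in $\mathcal V$ completes the proof. ∎

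## Appendix C. Proofs of the regret bounds

### C.1 Technical lemmas for Theorems 1 and 2

In a round with $V_{t-1}\succeq I_d$, let $\mathcal E_t$ and $\mathrm{sens}_t$ be the objects of Section 4.1 for $V=V_{t-1}$. Put $z_t=\hat\Theta_tw(t)$ and
$$Q_t=\mathbb E[b_t(x(t))^2\mid\mathcal H_{t-1}].$$
Call such a round *accurate* if $\theta_m-\hat\theta_m(t)\in\mathcal E_t$ for all $m$. Accuracy is determined by $\mathcal H_{t-1}$. By convexity, it implies $\Theta w(t)-z_t\in\mathcal E_t$. In rounds with $V_{t-1}\not\succeq I_d$, put $Q_t=0$.

**Lemma C.1 (Least squares).** *Under Assumptions 1 and 2, the following hold.*

1. *With probability at least $1-1/T$, every round with $V_{t-1}\succeq I_d$ is accurate.*
2. *$\sum_{t\le T}\mathbb E\sqrt{Q_t}\le\beta\sqrt{2dT\log T}$.*
3. *Let $k\ge1$, $B\ge1$ and $r=3\beta\sqrt{d/B}\le r_0:=\min\{1,\sqrt{\lambda/(4M)}\}$. In an accurate round with $V_{t-1}\succeq BI_d$, the matrix $\hat\Theta_t$ is $(k,\lambda/4)$-redundant.*

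*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for fixed $m$, with probability at least $1-\delta$ and for all $t$,
$$\Big\|\sum_{s\le t}x(s)\eta_m(s)\Big\|^2_{(I_d+V_t)^{-1}}\le\sigma^2\big(\log\det(I_d+V_t)+2\log(1/\delta)\big).$$
If $V_t\succeq I_d$, then $V_t^{-1}\preceq2(I_d+V_t)^{-1}$. Taking $\delta=1/(MT)$ and using $\det(I_d+V_t)\le(1+T)^d$ proves part 1.

If $V_{t-1}\succeq I_d$, then $\|x(t)\|^2_{V_{t-1}^{-1}}\le1$, and so $\|x(t)\|^2_{V_{t-1}^{-1}}\le2\log(\det V_t/\det V_{t-1})$. Telescoping gives $\sum_t\mathbb EQ_t\le2\beta^2d\log T$. Cauchy–Schwarz proves part 2.

For part 3, each column of $\hat\Theta_t-\Theta$ has norm at most $\beta/\sqrt B\le r$. The singular values of any column submatrix therefore change by at most $\sqrt Mr\le\sqrt\lambda/2$. ∎

**Lemma C.2 (Optimistic rounds).** *Every optimistic round of MOORO satisfies*
$$b_t(x^+(z_t))\le b_t(x(t)),\qquad0\le\bar\Delta_t\le2\min\{b_t(x(t)),\mathrm{sens}_t(z_t)\}.$$
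*If the round is accurate, then $\Delta(x(t),w(t))\le\bar\Delta_t$.*

*Proof.* Drop the index $t$ and write $x=x(t)$. For every arm $y$, the selection rule gives
$$(y-x)^\top z\le b(x)-b(y).$$
Taking $y=x^+(z)$ proves the first claim. Adding $b(y-x)\le b(y)+b(x)$ proves $\bar\Delta\le2b(x)$. Taking $y=x$ in the definition of $\bar\Delta$ shows that $\bar\Delta\ge0$.

Since $b$ is the support function of $\mathcal E$,
$$\bar\Delta=\max_{v'\in\mathcal E}\{h(z+v')-x^\top(z+v')\}.$$
This proves the claim about accurate rounds.

Finally, choose $v\in\mathcal E$ with $x^\top v=b(x)$. The selection rule implies $h(z+v)=x^\top(z+v)$. For $v'\in\mathcal E$, we then have $x^\top(z+v')\ge2h(z+v)-h(z+2v-v')$. Hence
$$\begin{aligned}h(z+v')-x^\top(z+v')&\le h(z+v')+h(z+2v-v')-2h(z+v)\\&=D_z(v')+D_z(2v-v')-2D_z(v)\\&\le2\,\mathrm{sens}(z),\end{aligned}$$
because $v'$ and $2v-v'$ belong to $3\mathcal E$. ∎

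### C.2 Proof of Theorem 1

Every gap is at most $2$. The initial phase lasts at most $d\lceil B/\nu\rceil$ rounds and so costs at most $CB$. By Lemma C.1(1), inaccurate greedy rounds cost at most $2$ in total expectation.

Put $r=3\beta\sqrt{d/B}$, and note that $r\ge T^{-1/2}$. In an accurate greedy round, $b_t(x(t))\le r$. Also, by (B.3),
$$\Delta(x(t),w(t))=D_{z_t}(\Theta w(t)-z_t)\le\mathrm{sens}_t(z_t)\le2r.$$
We claim that in such a round
$$\mathbb E[\Delta(x(t),w(t))\mid\mathcal H_{t-1}]\le Cr^a\sqrt{Q_t\log(eT)}+Cr^{\kappa+1}.$$
If $k=0$ or $r>r_0$, this follows from $2r\le Cr^{\kappa+1}$. Otherwise, Lemma C.1(3) allows us to apply Lemma 1 conditionally on $\mathcal H_{t-1}$, and $\tau=2r$ gives the claim.

Summing with Lemma C.1(2) yields
$$\mathbf{SR}(T)=\tilde O\big(B+\sqrt T\,B^{-a/2}+TB^{-(\kappa+1)/2}\big).$$
If $\kappa\ge2$, the middle term is $\sqrt{T/B}$. If $\kappa<2$, it is the geometric mean of $B$ and $TB^{-1-\kappa/2}$, so the other two terms absorb it. Substituting the stated value of $B$ finishes the proof. ∎

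### C.3 Proof of Theorem 2

**The regret is controlled by the final threshold.** Let $N$ be the number of forced rounds. Before the last of them, $\lfloor(N-1)/d\rfloor$ passes through $S$ have been completed. Hence $\nu\lfloor(N-1)/d\rfloor<B_{T+1}$, and $N\le CB_{T+1}$. Lemmas C.1(1) and C.2 then give
$$\mathbf{SR}(T)\le2\,\mathbb EN+\mathbb E\sum_t\bar\Delta_t+2\le C\,\mathbb EB_{T+1}.$$

Fix any $B\in[1,T]$ for the analysis, and put $r=3\beta\sqrt{d/B}$. Since $0\le\bar\Delta_t\le2\beta$,
$$B_{T+1}\le B+2\beta+\sum_t\bar\Delta_t\mathbf 1\{B_t\ge B\}.\tag{C.1}$$
Forced rounds contribute nothing to this sum. Inaccurate rounds contribute at most $2\beta$ in total expectation.

**One optimistic round.** Consider an accurate optimistic round with $B_t\ge B$, so that $V_{t-1}\succeq BI_d$. These conditions are determined by $\mathcal H_{t-1}$. We claim that
$$\mathbb E[\bar\Delta_t\mid\mathcal H_{t-1}]\le Cr^a\sqrt{Q_t\log(eT)}.\tag{C.2}$$
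If $k=0$, $r>r_0$ or $Q_t=0$, this follows from $\bar\Delta_t\le2b_t(x(t))$.

Otherwise, let $\tau>0$ and distinguish the cases $b_t(x(t))\le\tau$ and $b_t(x(t))>\tau$. Lemma C.2 gives
$$\bar\Delta_t\le2\min\{\mathrm{sens}_t(z_t),\tau\}\,\mathbf 1\{b_t(x^+(z_t))\le\tau\}+2b_t(x(t))^2/\tau.$$
Apply Lemma 1, using Lemma C.1(3) and $b_t(x^+(z_t))\le b_t(x(t))$:
$$\mathbb E[\bar\Delta_t\mid\mathcal H_{t-1}]\le Cr^a\sqrt{Q_t\log(eT)}+C\tau r^\kappa+2Q_t/\tau.$$
The choice $\tau=\sqrt{Q_t/r^\kappa}$ proves (C.2), since $r^{\kappa/2}\le r^a$.

**Summation.** By (C.1), (C.2) and Lemma C.1(2),
$$\mathbf{SR}(T)=\tilde O\big(B+\sqrt T\,B^{-a/2}\big).$$
Take $B=T^{1/(2+a)}=T^{2/(4+\min\{\kappa,2\})}$. ∎

## Appendix D. Lower bounds

### D.1 Hard instances and a technical lemma

**Objectives.** We use two base matrices $\Theta^0$. In both, every column has norm below $3/4$ and first entry above $1/2$.

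- In the *interior* matrix, the last row has both a positive and a negative entry.
- In the *boundary* matrix, the last entry of column $m$ is negative for $m\le k$ and zero for $m>k$.

Choose all free entries generically. For $k\ge1$, every set of $M-k+1\ge d$ columns then spans $\mathbb R^d$. This is clear for the interior matrix. In the boundary matrix, such a set includes a column with $m\le k$. The determinant of that column and $d-1$ others is a nonzero polynomial in the free entries, so it does not vanish at a generic choice. When $M<d$, the generic columns are linearly independent in both matrices.

For $0<\epsilon\le\epsilon_0$, put
$$\Theta^\pm=\Theta^0\pm\epsilon\,e_d\mathbf 1^\top.$$
Choose $\epsilon_0\le1/4$ and $\lambda_0>0$, depending only on $d,M,k$, so that all these matrices are $(k,\lambda_0)$-redundant. Their columns have norm at most $1$.

**Arms.** For $0<\delta\le1$, the arm set consists of
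$$x_0=e_1/2,\qquad x_1=(e_1+\delta e_d)/2,$$
and the *poor arms* $-e_1/8,\,e_1/8,\dots,e_d/8$. The designated basis is $S=\{e_1/8,\dots,e_d/8\}$. The resulting instances belong to $\mathcal P_k$.

The arm $x_0$ beats each poor arm by at least $1/8$ in every objective. So each poor arm has effective Pareto gap at least $1/8$.

**Contested weights.** Put $Y(w)=e_d^\top\Theta^0w$, so that
$$(x_1-x_0)^\top\Theta^\pm w=\delta\,(Y(w)\pm\epsilon)/2.\tag{D.1}$$
Let $p=\mathbb P_{w\sim\mathcal W}(-\epsilon/2\le Y(w)\le0)$. Then
$$p\ge c\,\epsilon\ \text{ for the interior matrix},\qquad p\ge c\,\epsilon^\kappa\ \text{ for the boundary matrix}.\tag{D.2}$$
In the interior case, $Y$ is a nonconstant affine function that vanishes at an interior point of the simplex, and the density of $\mathcal W$ is bounded below near that point. In the boundary case, $-U\le Y\le0$ with $U=\sum_{m\le k}w_m$. If $k=0$, then $U=0$. Otherwise $U$ is Beta$(\kappa,(M-k)\alpha)$ under the Dirichlet law, so $\mathbb P(U\le\epsilon/2)\ge c\epsilon^\kappa$.

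Superscripts $\pm$ below refer to the instances $\Theta^\pm$.

**Lemma D.1 (Two-point bound).** *Suppose that the two laws of $(w(t),x(t))_{t\le T}$ are within total variation distance $1/4$. Then*
$$1+\mathbf{MR}^-(T)+\mathbf{MR}^+(T)\ge\delta\epsilon pT/32.$$

*Proof.* The claim is trivial if $pT<16$, so assume otherwise. Let $N_1$ count the pulls of $x_1$, and let
$$N_+=\#\{t:Y(w(t))>0\},\qquad N_\circ=\#\{t:-\epsilon/2\le Y(w(t))\le0\}.$$
Define the events $\mathcal A=\{N_1\ge N_++N_\circ/2\}$ and $\mathcal G=\{N_\circ\ge pT/2\}$. Chebyshev's inequality gives $\mathbb P^-(\mathcal G)\ge3/4$.

On $\mathcal A$, every permutation assigns at least $N_\circ/2$ pulls of $x_1$ to weights with $Y\le0$. Under $\Theta^-$, each costs at least $\delta\epsilon/2$ by (D.1).

On $\mathcal A^c$, every permutation assigns at least $N_\circ/2$ weights with $Y\ge-\epsilon/2$ to arms other than $x_1$. Under $\Theta^+$, each costs at least $\delta\epsilon/4$.

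Therefore
$$\mathbf{MR}^-+\mathbf{MR}^+\ge\frac{\delta\epsilon pT}{16}\big(\mathbb P^-(\mathcal A\cap\mathcal G)+\mathbb P^+(\mathcal A^c\cap\mathcal G)\big).$$
The sum of probabilities is at least $\mathbb P^-(\mathcal G)-1/4\ge1/2$. ∎

### D.2 Proof of Theorem 3

Let $N_{\rm poor}$ count the pulls of poor arms, so that $\mathbb E^-N_{\rm poor}\le8n$. A pull of $x$ contributes $2M\epsilon^2(x^\top e_d)^2/\sigma^2$ to the divergence between the two instances. The weights have the same law in both. The chain rule, applied conditionally on all the weights, gives
$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le\frac{M\epsilon^2}{\sigma^2}\big(\delta^2\,\mathbb E^-N_1+8n\big).$$
Set $\epsilon=c_1/\sqrt n$ with $c_1=\min\{\epsilon_0,\sigma/\sqrt{80M}\}$. If $\delta^2\mathbb E^-N_1\le2n$, the divergence is at most $1/8$. Pinsker's inequality and Lemma D.1 then give $R\ge\delta\epsilon pT/64$. We verify this condition for each base matrix.

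**Interior matrix.** If $n\ge T$, then $R\ge1\ge\sqrt{T/n}$. Otherwise take $\delta=\sqrt{n/T}$, so that $\delta^2N_1\le n$. By (D.2),
$$R\ge c\,\delta\epsilon^2T\ge c\sqrt{T/n}.$$

**Boundary matrix.** Take $\delta=\epsilon$. Under $\Theta^-$, the arm $x_0$ beats $x_1$ by at least $\delta\epsilon/2=\delta^2/2$ in every objective. Hence $\delta^2\mathbb E^-N_1\le2\,\mathbf{EPR}^-(T)\le2n$. By (D.2),
$$R\ge c\,\epsilon^{\kappa+2}T\ge c\,Tn^{-1-\kappa/2}.$$

Finally, $n\le R$ by Proposition 1. The two bounds give $R\ge cT^{1/3}$ and $R\ge cT^{2/(4+\kappa)}$, which proves the last claim. ∎

**Remark D.1 (Frozen estimates).** Suppose that MOGRO-RW, with $B\in[1,T]$, never updates its estimates after the initial phase. Take the interior matrix, $\delta=1$ and $\epsilon=c_2/\sqrt B$. The actions depend only on the weights and the initial rewards. The two laws of these data have divergence at most $C\epsilon^2B$, which is at most $1/8$ for small $c_2$. Lemma D.1 gives $1+\sup\mathbf{MR}\ge cT/B$. The initial phase costs at least $B/8$, so the worst-case regret is $\Omega(\sqrt T)$ for every $\kappa$.

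### D.3 Proof of Theorem 4

Use $\Theta^+$ for the boundary matrix, with $\delta=1$ and $\epsilon=\epsilon_0/\sqrt B$. The initial phase pulls each arm of $S$ exactly $n_0=\lceil64B\rceil$ times, unless the horizon ends first. If $dn_0\ge T$, then $\mathbf{MR}(T)\ge T/8$, which proves the first claim. Otherwise the phase costs at least $B/8$, and it remains to obtain the term $TB^{-(\kappa+1)/2}$.

At the end of the phase, the $M$ entries in the last row of $\hat\Theta$ are independent Gaussians. Their means are at most $\epsilon_0/\sqrt B$, and their variance is $64\sigma^2/n_0\ge\sigma^2/(2B)$. So the event $\mathcal F$ that they are all negative has probability at least a constant $c>0$. This event is independent of the weights.

We show by induction that, on $\mathcal F$, neither $x_1$ nor $e_d/8$ is pulled in a greedy round. As long as neither has been, every pulled arm is a multiple of a coordinate vector. The Gram matrix is then diagonal, and the last row of $\hat\Theta_t$ is unchanged. Thus $e_d^\top\hat\Theta_tw(t)<0$. It follows that $x_1$ has a smaller estimated reward than $x_0$. The arm $e_d/8$ has a negative estimated reward, while one of $x_0$ and $-e_1/8$ has a nonnegative one. This completes the induction.

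On $\mathcal F$, the arm $x_1$ is therefore never pulled. By (D.1), every weight with $-\epsilon/2\le Y\le0$ costs at least $\epsilon/4$ under every permutation. Using (D.2),
$$\mathbf{MR}(T)\ge\mathbb P(\mathcal F)\,pT\epsilon/4\ge c\,TB^{-(\kappa+1)/2}.$$
This proves the first claim.

For every $B$, we have $B+TB^{-(\kappa+1)/2}\ge T^{2/(\kappa+3)}$. Together with the $T^{1/3}$ lower bound from Theorem 3, this proves the second claim. ∎
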